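# On the Sample Complexity of Language Generation in the Limit with a Restricted Stack

Claude

*Autonomous unpublished manuscript*

## Abstract

In uniform language generation, a learner sees strings from an unknown member of a known collection of languages and, after a number of examples fixed in advance, must keep producing new strings of that language. For finite collections, this number is doubly exponential for regular languages and has no computable bound for context-free languages. We determine what lies in between for every *stack discipline*, i.e., every regular restriction on the sequences of pushes and pops that a pushdown automaton may perform. First, we show that for $n$ automata of size $s$, with $s$ at least a constant times $n^2$ and no restriction on the alphabet, exactly four behaviors occur. The sample complexity is $2^{s^{\Theta(n)}}$, or $2^{s^{\Theta(n^2)}}$, or Ackermannian, or not bounded by any function computable with a halting oracle. Next, we show that uncomputability always comes from one of two explicit patterns in the discipline. Finally, for disciplines with the first pattern, which include the one defining the linear languages, we show that uncomputability survives $n-2$ feedback queries. This is optimal, since $n-1$ queries identify the target.

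## 1 Introduction

Kleinberg and Mullainathan (2024) introduced language generation in the limit. An adversary enumerates a target language from a countable collection, and the learner must eventually output only unseen strings of the target. Unlike identification (Gold, 1967), this is always possible. Li et al. (2025) characterized *uniform* generation, in which one number of examples must suffice for every target and enumeration. Every finite collection has such a number, its sample complexity.

Arenas et al. (2026) showed that the sample complexity is doubly exponential for regular languages and has no computable bound for two context-free languages. Butoi and Cotterell (2026) showed that restricting the transition graph of a finite automaton to a partial order lowers the first bound to a single exponential. They also extended the uncomputability result to noise, to prompts, and to four languages with one feedback query, and singled it out as the most consequential barrier.

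These results do not say where the barrier begins. Many context-free languages need only a limited stack: a counter, a bounded number of alternations between pushing and popping, or a fixed order of stack symbols. Which such restrictions restore a computable bound, and which growth rates can occur?

We answer both questions for every restriction that a finite automaton can check on the sequence of stack instructions. Each such *stack discipline* has one of four levels, and the level determines the sample complexity (Table 1). In particular, no discipline has a growth rate strictly between doubly exponential and Ackermannian, or between Ackermannian and uncomputable.

**Table 1:** Sample complexity for $n\ge2$ automata of size $s\ge Cn^2$ that obey a fixed discipline. The instruction $a$ pushes $a$, and $\bar a$ pops it. Constants depend on the discipline.

| Level | Example | Model | Sample complexity |
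|---|---|---|---|
| 0 | $(a\bar a)^*$ | bounded stack | $2^{s^{\Theta(n)}}$ |
| 1 | $a^*\bar a^*$ | counter with one turn | $2^{s^{\Theta(n^2)}}$ |
| 2 | $\{a,\bar a\}^*$ | counter without zero tests | Ackermannian |
| 3 | $(b\,a^*\bar a^*\bar b)^*$ | counter with zero tests | uncomputable |
| 3 | $\{a,b\}^*\{\bar a,\bar b\}^*$ | stack with one turn | uncomputable |

The models in the table are classical, and we use classical tools to analyze them (App. A). The main point is that the list is exhaustive. A discipline that avoids two patterns keeps its stack periodic outside boundedly many places, so the stack can be replaced by counters that are never tested for zero. A discipline with either pattern lets two automata simulate any computation.

Our contributions are the following: (i) we classify the sample complexity of all stack disciplines, with upper and lower bounds at each level (§4); (ii) we show that noise preserves the classification, and that bounds independent of the prompt exist only at level 0 (§5); (iii) we find the exact feedback budget at which context-free bounds become computable (§6); and (iv) we show that for automata that repeatedly call a deterministic context-free validator, a computable bound exists exactly when the validator is regular (§7).

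## 2 Preliminaries

### 2.1 Pushdown automata and stack disciplines

Let $\Gamma$ be a finite, non-empty stack alphabet. A **stack** is a string over $\Gamma$ with its top on the right. For $a\in\Gamma$, the **instruction** $a$ pushes $a$. The instruction $\bar a$ pops $a$, and fails if $a$ is not on top. If an instruction string $x$ succeeds on the empty stack, we write $\langle x\rangle$ for the resulting stack. We call $x$ **balanced** if $\langle x\rangle=\varepsilon$, and write $D$ for the set of balanced strings. Two facts follow from the definition.

- **(B1)** If $z\in D$, then $xzy\in D$ if and only if $xy\in D$.
- **(B2)** If $xy\in D$ and $\delta=\langle x\rangle$, then $x$ turns every stack $\sigma$ into $\sigma\delta$, and $y$ turns $\sigma\delta$ into $\sigma$. Moreover, $y$ fails on every stack that does not end in $\delta$.

**Definition 1.** A **pushdown automaton** (PDA) is a finite directed graph with initial and final states. Each transition reads an input symbol or $\varepsilon$ and emits an instruction string. A path from an initial to a final state is **accepting** if it emits a balanced string. The language of the PDA consists of the strings read by accepting paths. Its **size** is the number of states and transitions plus the total length of its instruction strings.

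PDAs recognize exactly the context-free languages.

**Definition 2.** A **stack discipline** is a regular set $R$ of instruction strings with $R\cap D\ne\emptyset$. A PDA over $\Gamma$ **obeys** $R$, or is an **$R$-PDA**, if every accepting path emits a string of $R$.

Every finite automaton becomes an $R$-PDA by emitting one fixed string of $R\cap D$.

Reading $\bar a$ as $a^{-1}$ maps instruction strings to the free group over $\Gamma$, and maps $D$ to the identity. We use two standard facts about this group (Lyndon and Schupp, 1977, Ch. I).

- **(G1)** Two elements that do not commute form a basis of a free subgroup.
- **(G2)** The elements that commute with a string $\delta\in\Gamma^+$ are the integer powers of its primitive root, i.e., of the shortest $\rho$ with $\delta\in\rho^+$.

### 2.2 Counter systems

A **vector addition system with states** (VASS) is a finite automaton whose transitions read a symbol or $\varepsilon$ and add an integer vector to a tuple of counters. A path from an initial to a final state is accepting if the counters start at zero, never become negative, and end at zero.

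Let $A_1(t)=2t$, and let $A_{h+1}(t)$ be the result of applying $A_h$ to $1$ exactly $t$ times. Put $A(t)=A_t(t)$. A function is **at most Ackermannian** if it is bounded by $A(g(\cdot))$ for some primitive recursive $g$.

**Proposition 1** (Habermehl et al., 2010; Leroux and Schmitz, 2019). *Given a VASS, one can compute a regular expression for the set of all subsequences of the strings it accepts. The running time is at most Ackermannian, and is primitive recursive when the number of counters is fixed.*

If the VASS accepts a finite language, the length of this expression bounds the length of its longest string.

## 3 Uniform language generation in the limit

**The setup.** Let $\mathcal C$ be a finite collection of infinite languages. An adversary chooses a target in $\mathcal C$ and enumerates it. After each example, a deterministic learner outputs a string. The collection is **$m$-generatable** if some learner, for every target and enumeration, outputs an unseen string of the target at every step at which it has seen at least $m$ distinct examples.

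**Proposition 2** (Arenas et al., 2026, after Li et al., 2025). *A collection is not $m$-generatable if and only if some non-empty subcollection has a finite intersection with at least $m$ strings.*

Let $m_R(n,s)$ be the least $m\ge1$ such that every collection of at most $n$ infinite languages, each recognized by an $R$-PDA of size at most $s$, is $m$-generatable. The input alphabet is arbitrary. The value is finite because there are finitely many such collections up to renaming symbols.

**From lengths to examples.** We follow the recipe of Butoi and Cotterell (2026, §4) and work with longest strings. Let $\ell_R(n,s)$ be the largest length of a string in a finite intersection of at most $n$ languages of $R$-PDAs of size at most $s$. Here the individual languages may be finite.

**Lemma 1.** *For $n,s\ge2$ and a constant $c$ depending on $R$,*
$$m_R(n,s)\le s^{\ell_R(n,s)+1}\qquad\text{and}\qquad m_R(n,cs)\ge2^{\ell_R(n,s)}.$$

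*Proof.* A PDA of size $s$ reads at most $s$ different symbols, so the first bound follows from Prop. 2. For the second, take automata attaining $\ell_R(n,s)$, duplicating the automaton if there is only one. Replace every input symbol by two interchangeable copies. The intersection stays finite and now has at least $2^{\ell_R(n,s)}$ strings. Finally, add $b_j^+$ to the $j$-th language, where $b_j$ is a fresh symbol. This makes the languages infinite and distinct without changing their intersection. ∎

We call this last step **adding private symbols**.

## 4 A classification of stack disciplines

Fix a nondeterministic finite automaton for $R$ without $\varepsilon$-transitions. Let $Q$ be its set of states and put $d=|Q|^2$. We identify its paths with their labels.

A **type** is a pair $(p,q)\in Q^2$. It is **useful** if there are paths $u$ from an initial state to $p$, $z$ from $p$ to $q$, and $v$ from $q$ to a final state, with $z\in D$ and $uv\in D$. We call $(u,z,v)$ a **context** for the type.

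**Definition 3.** A **loop** at a useful type $(p,q)$ is a pair $(x,y)$ of closed paths, at $p$ and $q$ respectively, with $xy\in D$. Its **growth** is $\delta=\langle x\rangle$. A **fork** is a pair of loops at the same type whose growths do not commute.

Repeating a loop stores a number on the stack. A fork stores an arbitrary sequence of bits. The next definition describes a loop that can move the stack up and down during each repetition.

**Definition 4.** Let $(x,y)$ be a loop with growth $\delta$. A **pump in $x$** consists of a factorization $x=x'Zx''$ with $Z\in D$, a closed path $X$ at the first state of $Z$, and a closed path $Y$ at its last state, such that $XY\in D$ and $\gamma=\langle X\rangle\ne\varepsilon$. With $\alpha=\langle x'\rangle$, the **shift** of the pump is the group element
$$g=\alpha\gamma\alpha^{-1}.$$
The pump is **aligned** if $g$ equals a string in $\Gamma^+$ that commutes with $\delta$, and **misaligned** otherwise.

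The **mirror** of an instruction string is obtained by reversing it and exchanging pushes with pops. Mirroring the automaton for $R$ exchanges the two halves of each loop and preserves its growth. A **pump in $y$** is a pump in the mirror of $y$.

**Definition 5.** The **level** of $R$ is

- 3, if there is a fork or a misaligned pump;
- otherwise 2, if there is a pump;
- otherwise 1, if some loop has non-empty growth;
- otherwise 0.

**Example 1.** In $\{a,\bar a\}^*$, every growth and shift is a power of $a$, so all pumps are aligned and the level is 2. In $(b\,a^*\bar a^*\bar b)^*$, there is a pump with shift $bab^{-1}$, which is misaligned. In $\{a,b\}^*\{\bar a,\bar b\}^*$, the loops $(a,\bar a)$ and $(b,\bar b)$ form a fork.

**Theorem 1.** *For every stack discipline $R$, there is a constant $C$ such that the following holds for $n\ge2$ and $s\ge Cn^2$.*

0. *At level 0, $m_R(n,s)=2^{s^{\Theta(n)}}$.*
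1. *At level 1, $m_R(n,s)=2^{s^{\Theta(n^2)}}$.*
2. *At level 2, $m_R(n,s)\ge A_{n-1}(\lfloor s/C\rfloor)$. It is at most Ackermannian in $n+s$, and has a primitive recursive bound in $s$ for each fixed $n$.*
3. *At level 3, $m_R(2,s)$ is not bounded by any function of $s$ computable with an oracle for the halting problem.*

*The implied constants depend only on $R$.*

*Proof sketch.* Every string of $R\cap D$ is built from boundedly many loops and single push–pop pairs. Below level 3, the stack inside each loop follows one short period, except for its top $d$ symbols. Each loop can therefore be given its own counter, and it suffices to check all counters at the end. This turns an $R$-PDA into a VASS. At level 1 each counter turns once, and at level 0 no counter is needed.

Conversely, a growing loop compares two numbers once, and an aligned pump implements a counter. A misaligned pump performs arbitrarily many equality tests, and a fork compares two strings. Either of the last two lets a pair of automata verify a computation. The full proof is in App. B and App. C. ∎

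The four conclusions exclude one another, so the level does not depend on the automaton chosen for $R$.

The upper bound is uniform enough to cover classes that no single discipline describes, such as counters with any finite number of turns. For a PDA $P$ with a non-empty language, let $R(P)$ be the set of strings emitted by its paths from initial to final states, balanced or not. Call a class of such PDAs **closed under control** if, with each $P$, it contains every $R(P)$-PDA with a non-empty language.

**Corollary 1.** *A class of PDAs closed under control has a computable sample bound in $n$ and $s$ if and only if $R(P)$ has level at most 2 for every member $P$. In that case the bound is at most Ackermannian.*

## 5 Sample complexity of generation with noise and prompts

At **noise level** $k$, up to $k$ examples may lie outside the target. In **prompted** generation, the learner receives a prefix from a prompt domain and must output a new valid continuation once it has seen $m$ examples with that prefix. As in Butoi and Cotterell (2026, §7), we assume that every prompt has infinitely many continuations in every language of the collection.

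**Corollary 2.** *Let $R$ be a stack discipline.*

1. *At noise level $k$, the worst-case sample complexity for $n$ $R$-PDAs of size $s$ lies between $m_R(n,s)$ and $m_R(n,s)+kn$.*
2. *Every finite collection of $R$-PDA languages is prompted uniformly generatable, for every prompt domain satisfying the assumption, if and only if $R$ has level 0.*

Thus the independence from the prompt that Butoi and Cotterell found for regular languages extends to no higher level. The proof is in App. D.

## 6 Sample complexity of uniform generation with finite feedback

With a **feedback budget** $f$, the learner may ask at most $f$ times in total whether a string belongs to the target. For $n$ languages, $n-1$ queries identify the target, since each query can separate two remaining candidates. Butoi and Cotterell (2026) proved uncomputability for $n=4$ and $f=1$. We show that no budget below $n-1$ removes the barrier.

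**Theorem 2.** *Let $R$ have a fork, and fix $n\ge2$. The worst-case sample complexity for $n$ $R$-PDAs of size $s$ with $n-2$ feedback queries is not bounded by any function of $s$ computable with a halting oracle. In particular, this holds for linear context-free languages.*

*Proof sketch.* We construct an injective finite-state map $\theta$ whose periodic points are all fixed points and encode the runs of a machine. The $j$-th language pairs a string $w$ with the reversal of $\theta^j(w)$. A string that belongs to two of these languages then belongs to all of them. A query can therefore eliminate only one language, and any two survivors have the same intersection. The full proof is in App. C.5. ∎

## 7 Sample complexity of generation with a validator

A stack discipline restricts a machine. We can also start from a language $V$, viewed as a validator. A **$V$-automaton** is a finite automaton with a write-only buffer. A transition may append a fixed string to the buffer, or branch on whether the buffer belongs to $V$ and then empty it. Size is measured as for PDAs. If $V$ is deterministic context-free, then $V$-automata recognize context-free languages. Since calls can be repeated and both answers can be used, the intermediate levels disappear.

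**Theorem 3.** *Let $V$ be deterministic context-free. If $V$ is regular, then every collection of $n$ infinite languages of $V$-automata of size $s\ge2$ is $2^{s^{O(n)}}$-generatable. Otherwise, already for four languages, the sample complexity is not bounded by any function computable with a halting oracle.*

The proof combines App. C with a theorem of Jančar and Šíma (2021) and is given in App. D.

## 8 Discussion and conclusion

We classified the sample complexity of uniform generation under every regular restriction on the stack. Unbounded memory alone does not cause uncomputability. The barrier appears exactly when the discipline can store arbitrary bits or perform arbitrarily many equality tests. Below the barrier, bounds can be computed in advance, although they are far too large for practical use. Noise does not change the level.

Our results have three limitations. The lower bounds use alphabets that grow with the instance. The classification does not cover restrictions that tie the stack to the input, such as a common visibly pushdown alphabet. Finally, Theorem 2 requires a fork. We do not know how many queries restore computability for a discipline with a misaligned pump but no fork, such as a single counter with zero tests.

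## A Related work

**Generation from formal languages.** The closest works are Arenas et al. (2026) and Butoi and Cotterell (2026). Level 0 of Theorem 1 is essentially the regular bound of Arenas et al., and we adapt their lower-bound construction. Flammarion et al. (2026) study the memory needed to generate regular languages. Mansouri et al. (2026) study queries and teaching for stable and certifiable generation.

**Restricted storage.** Level 1 corresponds to the reversal-bounded counters of Ibarra (1978), and level 2 to the partially blind counters of Greibach (1978). Our level 2 lower bound uses the weak computation of the Ackermann function from Mayr and Meyer (1981). Verifying computations by intersecting counter languages or linear languages goes back to Hartmanis and Hopcroft (1970) and Baker and Book (1974). Our use of the Steinitz lemma follows its use in integer programming (Eisenbrand and Weismantel, 2018).

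**Classifications.** Ibarra and McQuillan (2019) define families of counter machines by restricting their instruction sequences. Zetzsche (2021) studies decidability of emptiness across storage mechanisms described by graphs. The fork condition is an analogue of the commutation criterion for bounded languages of Ginsburg and Spanier (1964). To our knowledge, the alignment criterion, the resulting classification of all stack disciplines, and Theorem 2 are new.

## B Upper bounds

Throughout this appendix, $R$ has level at most 2. For a pump as in Def. 4, write
$$x_{i,j}=x'X^iZY^jx''.$$
This is a closed path at $p$ for all $i,j\ge0$.

### B.1 Loops have periodic stacks

**Lemma 2.** *If a type has a loop with non-empty growth, then it has a loop whose growth has length between 1 and $d$.*

*Proof.* Each symbol of the growth is pushed in $x$ and popped in $y$. Record the state just after its push and the state just before its pop. If the growth is longer than $d$, two symbols have the same record. Delete the part of $x$ between the two recorded points, and likewise in $y$. The result is a loop with shorter growth, which still contains the lower of the two symbols. ∎

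Since there is no fork, (G2) and Lemma 2 show that all non-empty growths at one type have a common primitive root, of length at most $d$.

**Lemma 3.** *Let $(x,y)$ be a loop with growth $\delta$. There is $\rho\in\Gamma^+$ with $|\rho|\le d$ such that, for every prefix $w$ of $x$, the stack $\langle w\rangle$ is a prefix of $\rho\rho\rho\cdots$ followed by at most $d$ symbols. If $\delta\ne\varepsilon$, then $\rho$ is its primitive root. At levels 0 and 1, at most $d$ symbols of $\langle w\rangle$ are popped during the rest of $x$.*

*Proof.* We first choose $\rho$ so that every pump in $x$ has its shift in $\rho^+$. If $\delta\ne\varepsilon$, take its primitive root and use alignment and (G2).

Suppose $\delta=\varepsilon$. Let the loop have type $(p,q)$ and context $(u,z,v)$. Then $(p,p)$ is useful, with context $(u,\varepsilon,zv)$. For any pump in $x$, we have $x'x''\in D$, so $x'$ pushes $\alpha$ and $x''$ pops it. Alignment gives $\alpha\gamma=g\alpha$ as strings. Hence $x_{1,0}$ turns the empty stack into $g$, and $x_{0,1}$ turns $g$ into the empty stack. Thus every shift is the growth of a loop at $(p,p)$, and we let $\rho$ be their common primitive root. If $x$ has no pump, let $\rho$ be any symbol.

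Now write $\langle w\rangle=\sigma_1\sigma_2$, where $\sigma_2$ consists of the symbols popped during the rest of $x$. Then $\sigma_1$ is a prefix of $\delta$, so we are done if $|\sigma_2|\le d$.

Otherwise, the top $d+1$ symbols are all pushed and popped inside $x$. Two of them have the same record, in the sense of Lemma 2. Let $X$ be the path between their recorded push points and $Y$ the path between their recorded pop points. Let $Z$ be the path strictly between the push and the pop of the lower symbol. This is a pump, which is impossible at levels 0 and 1. Its string $\alpha$ is a prefix of $\langle w\rangle$ that omits at most $d$ symbols. Since $\alpha\gamma^i=g^i\alpha$ for all $i$ and $g\in\rho^+$, the string $\alpha$ is a prefix of $\rho\rho\rho\cdots$. ∎

By mirroring, the same holds for the stacks visited while $y$ is executed on $\delta$. If $\delta\ne\varepsilon$, both halves of the loop have the same $\rho$.

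### B.2 Computations contain few loops

A **wrapping step** turns a string $c$ into $xcy$, where $(x,y)$ is a loop or a pair $(a,\bar a)$.

**Lemma 4.** *Every string of $R\cap D$ is the value of an expression built from $\varepsilon$, concatenation, and fewer than $2^{d+1}$ wrapping steps.*

*Proof.* Fix a path from an initial to a final state labeled by the string. Each occurrence of a balanced factor has a type, given by its first and last states. This type is useful by (B1). We show by induction on $j$ that $2^{j+1}-2$ steps suffice for a balanced factor $c$ whose balanced factors have at most $j$ types.

Let $c'$ be a shortest balanced factor of $c$ with the same type as $c$, and write $c=xc'y$. By (B1), $(x,y)$ is a loop. If $c'=\varepsilon$, one step suffices. Otherwise $c'=a\,c_1\bar a\,c_2$ with $c_1,c_2\in D$. By minimality, neither $c_1$ nor $c_2$ has a balanced factor of the type of $c$. Hence $2+2(2^j-2)=2^{j+1}-2$ steps suffice. ∎

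### B.3 Replacing the stack by counters

**Lemma 5.** *Every $R$-PDA of size $s$ is equivalent to a VASS with $N=2^{d+2}$ counters and at most $C_0s$ states, whose transitions change each counter by at most one. The constant $C_0$ is bounded by an elementary function of $d$ and $|\Gamma|$. At level 1, no path of this VASS increments a counter after decrementing it. At level 0, no counters are needed.*

*Proof.* Split transitions so that each emits at most one instruction. The VASS follows the PDA and represents its stack as a list of open **segments**. Each segment has its own counter $\kappa$, a period $\rho$ with $1\le|\rho|\le d$, and a buffer $\beta$ with $|\beta|\le2d$. It represents the string $\rho^\kappa\beta$. Everything except the counter values is kept in the finite control.

Pushes and pops act on the right end of the buffer of the last open segment. The VASS also has three kinds of silent moves:

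- It may remove $\rho$ from the front of that buffer and increment $\kappa$, or decrement $\kappa$ and insert $\rho$ at the front.
- It may open a new empty segment, with any period and a counter that has not been used before.
- It may close the last open segment if its buffer is empty.

It accepts in a final state of the PDA with no open segment. The number of control states is as claimed.

*Soundness.* The counter of a closed segment never changes again. It is zero at the end of an accepting path, so the segment was empty when it was closed. The concatenation of the open segments therefore equals the stack of the PDA at all times, and the emitted string is balanced.

*Completeness.* An accepting path of the PDA emits a string of $R\cap D$. Decompose it by Lemma 4. For each wrapping step $(x,y)$, open a segment before $x$ and close it after $y$. If $(x,y)$ is a loop with empty growth, use one segment for $x$ and another for $y$ instead. At most $N$ segments are opened in total.

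A step $(a,\bar a)$ needs only the buffer. For a loop, use the period from Lemma 3. Every content of its segment then has a representation $\rho^\kappa\beta$ with $|\beta|<2d$. To simulate a push, append the symbol and then adjust $\kappa$ one unit at a time until the representation of the new content is reached. The buffer length changes monotonically during the adjustment, so it never exceeds $2d$. A pop is simulated by the reverse moves.

*Levels 0 and 1.* During $x$, choose $\kappa=\lfloor|\sigma_1|/|\rho|\rfloor$, with $\sigma_1$ as in the proof of Lemma 3. This choice is valid because $|\sigma_2|\le d$, and it never decreases. Symmetrically, $\kappa$ never increases during $y$, and the two choices agree on the content $\delta$. We may therefore let the control forbid increments after decrements. At level 0, $\sigma_1$ is always empty, so $\kappa$ stays zero. ∎

### B.4 Bounding the longest string

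Apply Lemma 5 to $n$ automata. Take their product, synchronizing on input symbols and interleaving silent moves. The result is a VASS for the intersection with $S\le(C_0s)^n$ states and $K=Nn$ counters. Suppose that its language is finite.

**Level 0.** The product is a finite automaton, so its strings are shorter than $S$. Hence $\ell_R(n,s)\le s^{O(n)}$.

**Level 1.** Increments precede decrements on every counter. Thus a path from an initial to a final state is accepting whenever its total effect is zero.

Decompose an accepting path into a simple path and a multiset of simple cycles. Each piece has at most $S$ transitions, so its effect has maximum norm at most $S$. Choose a maximal sub-multiset of the cycles with total effect zero. These cycles read no input. Otherwise, inserting extra copies of all of them into the original path would give infinitely many accepted strings.

The effects of the remaining cycles and of the simple path sum to zero. The Steinitz lemma states that vectors in $\mathbb R^K$ of norm at most $S$ with sum zero can be ordered so that every partial sum has norm at most $KS$ (Grinberg and Sevast'yanov, 1980). In this order, the partial sums before the last one are distinct. Indeed, a repetition would split the pieces into two non-empty groups of effect zero, and the group without the simple path would contradict maximality.

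There are therefore at most $(2KS+1)^K$ remaining pieces, and
$$\ell_R(n,s)\le S(2KS+1)^K\le s^{O(n^2)}.$$

**Level 2.** By Prop. 1, $\ell_R(n,s)$ is at most Ackermannian. For fixed $n$, the number of counters is fixed, so the bound is primitive recursive.

Lemma 1 now gives all the upper bounds of Theorem 1.

## C Lower bounds

Mirroring a PDA reverses its language and mirrors its discipline. We may therefore assume that any pump we use lies in the first half of its loop. Throughout, $(u,z,v)$ is a context for the loop under consideration.

### C.1 Levels 0 and 1

Take input symbols $1,\dots,h$. Let $F_i$ be the set of strings in which every factor without a symbol larger than $i$ contains at most $r$ copies of $i$. It has a finite automaton of size $O(rh)$. By induction on $h$, the intersection $F_1\cap\dots\cap F_h$ is finite and its longest string has length $(r+1)^h-1$. With $h=n$ and $r=\Theta(s/n)$, this gives $\ell_R(n,s)\ge s^{\Omega(n)}$ for every $R$, provided $s\ge Cn^2$.

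Now suppose that a loop $(x,y)$ has non-empty growth. The string $ux^izy^jv$ always belongs to $R$, and it is balanced exactly when $i=j$. An $R$-PDA can therefore compare two counts.

Let $h=\lfloor n/2\rfloor$. Add the symbols $h+1$ and $\#$, both regarded as larger than $h$, and define $F_1,\dots,F_h$ as before over this alphabet. For $1\le j\le h$, let $G_j$ consist of the strings $w_0\#w_1\#\cdots\#w_h$, with $\#$-free blocks, in which $|w_0|=1$ and the number of copies of $h+1$ in $w_j$ equals $|w_{j-1}|$. It has an $R$-PDA of size $O(h^2)$.

In the intersection of all $F_i$ and $G_j$,
$$|w_j|+1\le(|w_{j-1}|+1)(r+1)^h,$$
and equality can hold for all $j$ at once. The intersection is thus finite and has a string of length at least $(r+1)^{h^2}$. Taking $r=\Theta(s/n)$ gives $\ell_R(n,s)\ge s^{\Omega(n^2)}$. Lemma 1 converts both length bounds into the claimed sample bounds.

### C.2 Level 2

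**Implementing a counter.** Take an aligned pump. By (G2), $\delta=\rho^a$ and $g=\rho^b$ for some string $\rho$ and integers $a\ge0$ and $b\ge1$. For every stack $\sigma$, the path $x'$ turns $\sigma$ into $\sigma\alpha$, and $x''$ turns $\sigma\alpha$ into $\sigma\delta$. Since $\alpha\gamma=g\alpha$, the path $x_{1,0}$ turns $\sigma$ into $\sigma g\delta$, and $x_{0,e}$ turns $\sigma g^e$ into $\sigma\delta$. Put
$$e=a+1,\qquad I=(x_{1,0})^{be-a},\qquad J=(x_{0,e})^{a+b},\qquad M=(a+b)(be-a)\ge1.$$
Then $I$ pushes $\rho^M$, and $J$ removes $\rho^M$ from any stack ending in $\rho^{a+M}$.

For a sequence $W$ of $I$'s and $J$'s, the string $uxWzyv$ belongs to $R$. View $I$ as an increment and $J$ as a decrement. If the counter stays non-negative and ends at zero, the string is balanced. Conversely, if the string is balanced, the counter never falls below $-|ux|$, because the stack height is non-negative.

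**A long terminating program.** Consider the following programs on counters $c_0,c_1,\dots$, where each loop may run any number of times:

$$P_1:\quad\textbf{loop}\,\{c_0\mathrel{-}=1;\ c_1\mathrel{+}=1\};\quad\textbf{loop}\,\{c_1\mathrel{-}=1;\ c_0\mathrel{+}=2\}$$

$$P_{h+1}:\quad\textbf{loop}\,\{c_0\mathrel{-}=1;\ c_{h+1}\mathrel{+}=1\};\quad c_0\mathrel{+}=1;\quad\textbf{loop}\,\{c_{h+1}\mathrel{-}=1;\ P_h\}$$

Start with $c_0=t$ and all other counters zero, and run every loop until the counter it decrements is zero. By induction, $P_h$ then ends with $c_0=A_h(t)$ and all other counters zero.

Moreover, $P_h$ has no infinite execution in which all counters are bounded below. Its first loop decreases $c_0$. Its second loop decreases $c_h$, which $P_{h-1}$ does not touch, and each call of $P_{h-1}$ terminates by induction.

Let the full program increment $c_0$ exactly $t$ times, run $P_{n-1}$, and then run $\textbf{loop}\,\{c_0\mathrel{-}=1\}$. Give each of its instructions its own input symbol. For each of the $n$ counters, build an $R$-PDA of size $O(n+t)$ that follows the control flow and implements this counter by $I$ and $J$.

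Every string in the intersection is an execution whose counters stay at least $-|ux|$. By König's lemma, there are finitely many such executions. The intersection contains the execution that runs every loop to zero, whose length is at least $A_{n-1}(t)$. Taking $t=\lfloor s/C\rfloor$ and applying Lemma 1 proves the lower bound at level 2.

### C.3 Register machines

A **register machine** is a finite directed graph with an initial and a final vertex. Each edge $e$ carries an injective partial function
$$\varphi_e:\ \lambda i+\mu\ \mapsto\ \lambda'i+\mu'\qquad(i\ge0),$$
with integers $\lambda,\lambda'\ge1$ and $\mu,\mu'\ge0$. A **run** is a path $e_1\cdots e_T$ from the initial to the final vertex with values $r_0=1$, $r_t=\varphi_{e_t}(r_{t-1})$, and $r_T=1$. We encode it as
$$o^{r_0}e_1o^{r_1}\cdots e_To^{r_T},$$
where $o$ is a symbol. Let $H$ be the set of encodings of runs. It is decidable, uniformly in the machine.

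Edges can multiply by a constant, divide exactly, and test residues. They can therefore simulate a deterministic counter machine, with the counters stored as exponents of primes (Minsky, 1967, Ch. 14). Given a program, construct a register machine that guesses an input by repeated doubling, simulates the program, and deterministically clears all counters if it halts. Then $|H|$ is the number of inputs on which the program halts. Finiteness of this number is $\Sigma^0_2$-complete, so it cannot be decided with a halting oracle (Soare, 1987, Ch. IV).

**Lemma 6.** *No algorithm with a halting oracle can compute, for every register machine, a number $B$ such that $|H|<B$ whenever $H$ is finite.*

*Proof.* The oracle can tell whether $H$ has at least $B$ strings. Given such a $B$, this would decide whether $H$ is infinite. ∎

By Prop. 2, the claim at level 3 follows once we can effectively construct two $R$-PDAs with infinite languages whose intersection has exactly $|H|$ strings.

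### C.4 Misaligned pumps

**Lemma 7.** *For a misaligned pump, the string*
$$u\,x_{i_1,j_1}\cdots x_{i_T,j_T}\,z\,y^{T'}v$$
*always belongs to $R$. It is balanced for some $T'\ge0$ if and only if $i_t=j_t$ for all $t$.*

*Proof.* The string labels a path from an initial to a final state. If all $i_t=j_t$, it is balanced for $T'=T$ by (B1).

Conversely, suppose that it is balanced, and put $k_t=i_t-j_t$. In the free group, $x_{i,j}$ equals $g^{i-j}\delta$. Hence
$$g^{k_1}\delta\,g^{k_2}\delta\cdots g^{k_T}\delta\cdot\delta^{-T'}=1.\tag{1}$$

If $g$ and $\delta$ do not commute, they form a free basis by (G1). Any two non-zero powers of $g$ in (1) are separated by a positive power of $\delta$, so they cannot cancel. Thus all $k_t=0$.

Suppose that $g$ and $\delta$ commute. The exponent sum of $g$ is $|\gamma|>0$. By (G2), if $g$ commuted with any string in $\Gamma^+$, it would itself lie in $\Gamma^+$, and the pump would be aligned. Therefore $\delta=\varepsilon$, and no positive power of $g$ lies in $\Gamma^+$. Since $g^k=\alpha\gamma^k\alpha^{-1}$, the string $\alpha$ is not a suffix of $\alpha\gamma^k$ for any $k\ge1$.

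If some $k_t>0$, then the stack ends in $\alpha\gamma^{k_t}$ just before the corresponding $x''$. But $x'x''\in D$, so by (B2) the path $x''$ fails unless the stack ends in $\alpha$. Hence all $k_t\le0$. Taking exponent sums in (1) gives $\sum_tk_t=0$, so all $k_t=0$. ∎

We now construct two $R$-PDAs. Both check in their finite control that the input has the form $o^{r_0}e_1\cdots e_To^{r_T}$, that the edges form a path from the initial to the final vertex, and that $r_0=r_T=1$. Both begin by emitting $u$ and finish by emitting $zy^{T'}v$ for a guessed $T'$.

The first PDA verifies the steps with odd $t$, and the second those with even $t$. To verify step $t$, a PDA guesses $e_t$ and reads
$$o^{\lambda i+\mu}\,e_t\,o^{\lambda'j+\mu'}$$
while emitting $x_{i,j}$. Steps of the same parity use disjoint parts of the input. By Lemma 7, the intersection is exactly $H$. Adding private symbols makes both languages infinite.

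### C.5 Forks and the proof of Theorem 2

Let $(x_0,y_0)$ and $(x_1,y_1)$ form a fork. An $R$-PDA can emit $u$, store a sequence of bits by emitting $x_b$ for each bit $b$, emit $z$, retrieve bits by emitting $y_b$, and finally emit $v$. The resulting string belongs to $R$. By (B2) and (G1), it is balanced exactly when the retrieved bits are the stored bits in reverse order.

Encode symbols by binary blocks of equal length. Then, for every partial function $\psi$ computed by a nondeterministic finite transducer, we can effectively construct an $R$-PDA for
$$\{w\,\#\,\psi(w)^{\mathrm{rev}}:\ \psi(w)\text{ is defined}\}.$$

Given a register machine, define
$$\theta\bigl(o^{r_0}e_1o^{r_1}\cdots e_To^{r_T}\bigr)=o\;e_1\,o^{\varphi_{e_1}(r_0)}\cdots e_T\,o^{\varphi_{e_T}(r_{T-1})}.$$
The value is defined when the edges form a path from the initial to the final vertex, $r_T=1$, and every $\varphi_{e_t}(r_{t-1})$ is defined. A transducer computes $\theta$ by guessing each edge before reading the block that precedes it. Transducers compose effectively, so every $\theta^j$ has a transducer as well.

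The map $\theta$ has three properties.

1. It is injective, because it keeps the edges, each $\varphi_e$ is injective, and $r_T=1$ on its domain.
2. It fixes every string of $H$.
3. If $\theta^j(w)=w$ for some $j\ge1$, then $w\in H$.

For the third, note that after $i$ applications of $\theta$, the first $i$ blocks hold the values obtained by following the edges from the value 1. Since $w=\theta^i(w)$ for arbitrarily large $i$, all blocks of $w$ are correct. Its last value is 1 because $\theta(w)$ is defined.

For $1\le j\le n$, let $b_j$ be a private symbol and put
$$L_j=\{w\,\#\,\theta^j(w)^{\mathrm{rev}}:\ \theta^j(w)\text{ is defined}\}\ \cup\ b_j^+,\qquad E=\{w\,\#\,w^{\mathrm{rev}}:\ w\in H\}.$$
Every $L_j$ is infinite and contains $E$. If $\theta^i(w)=\theta^j(w)$ with $i<j$, then injectivity gives $\theta^{j-i}(w)=w$, so $w\in H$. Hence
$$L_i\cap L_j=E\qquad\text{for all }i\ne j.$$
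For $n=2$, this completes the proof of Theorem 1. ∎

Now let $H$ be finite and non-empty, and fix a learner with at most $n-2$ queries. The adversary enumerates $E$ first and answers a query positively exactly when the string lies in $E$. A string outside $E$ belongs to at most one language, so each answer eliminates at most one candidate.

When $E$ is exhausted, at least two languages agree with all examples and answers. The learner's output at that step either has been seen or lies outside one of these two languages. The adversary chooses a surviving language on which the output is wrong, and continues with that target. The collection is therefore not $m$-generatable with $n-2$ queries for any $m\le|H|$. Lemma 6 completes the proof of Theorem 2. ∎

## D Remaining proofs

**Proof of Corollary 1.** If some $R(P)$ has level 3, Theorem 1 rules out a computable bound. Suppose that none does. A member $P$ of size $s$ obeys $R(P)$, which has a finite automaton with at most $s$ states and involves at most $s$ stack symbols. Apply Lemma 5 to each automaton in the collection, using its own discipline. The product VASS has size elementary in $n+s$. Prop. 1 bounds its longest string when its language is finite, and counting strings as in Lemma 1 gives an at most Ackermannian bound. ∎

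**Proof of Corollary 2.** Butoi and Cotterell (2026, §6) show that an $m$-generatable collection of $n$ languages is $(m+kn)$-generatable at noise level $k$. The lower bound holds because noiseless enumerations are allowed at every noise level.

At level 0, all languages are regular by Lemma 5, so their prompt-independent bound for regular languages applies (§7 of their paper). At every other level, some loop has non-empty growth; in the case of a pump, $(X,Y)$ is such a loop. As in App. C.1, $R$-PDAs then recognize
$$L_j=\{o^i\#w:\ i\ge0,\ w\in\{0,1\}^i\}\ \cup\ o^*\#b_j^+\qquad(j=1,2).$$
Each prompt $o^i\#$ has infinitely many continuations in both languages, but exactly $2^i$ common ones. After seeing these $2^i$ examples, the learner fails on one of the two targets. No threshold works for all $i$. ∎

**Proof of Theorem 3.** If $V$ is regular, replace the buffer by the state of a finite automaton for $V$ and apply the level 0 bound.

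Otherwise, Jančar and Šíma (2021) give strings $u,x,z,y,v$ and a language $V'$, equal to $V$ or its complement, such that for all $i,j\ge0$,
$$i=j\iff ux^{i+1}zy^{j}v\notin V'\ \text{ and }\ ux^{i+1}zy^{j+1}v\in V'.$$
Repeat the construction of App. C.4 with two $V$-automata for each parity. At each step it verifies, one automaton tests the first condition and the other tests the second. The input determines $i$ and $j$, so together they check $i=j$. The four languages therefore have intersection $H$. Adding private symbols and applying Prop. 2 and Lemma 6 finishes the proof. ∎
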